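\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title{The Discrete Voronoi Game on a Line: Faster Algorithms and the Facility
Advantage at Every Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faster Algorithms and the Facility Advantage at Every Spread}
\institute{}
\maketitle

\begin{abstract}
Two players compete for a multiset of $n$ unit-weight voters on a line. Player
$\PP$ opens $k$ facilities, player $\QQ$ replies with $\ell$, and a voter goes
to $\QQ$ only if $\QQ$ is strictly closer. The \emph{facility advantage}
$k^\ast(\ell)$ is the least $k$ with which $\PP$ can keep half of the voters of
every instance. Maharaj proved $k^\ast(\ell)\le2\ell-1$, conjectured
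$k^\ast(\ell)=\ell+1$ for $\ell\ge2$, and solved the game with $\ell=1$ in
$O(n\log n)$ time.

We show that $k^\ast(\ell)=2\ell-1$, so the conjecture fails for all
$\ell\ge3$. Our main theorem describes how this number depends on the geometry
of the voters. For instances of spread at most $\Delta$ (diameter divided by
least non-zero distance) the advantage is
\[
  k^\ast(\ell,\Delta)\;=\;2\ell-\Theta\Bigl(1+\frac{\ell}{\sqrt{\log(2+\Delta/\ell)}}\Bigr),
\]
with absolute constants, for all $\ell\ge1$ and $\Delta\ge1$.

For unit-weight voters given in sorted order, we also compute an optimal
strategy for $\PP$ in $O(n)$ time when $\ell=1$, and in
$O(n^3\min\{1,\ell^2/k^2\})$ time for every $\ell$ and $k<n$. The second bound
improves the $O(kn^4)$ algorithm of de Berg, Kisfaludi-Bak and Mehr.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Voronoi game two competitors open facilities, and every client uses the
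nearest one. Ahn et al.~\cite{ahn} studied such games with a continuum of
clients, and Cheong et al.~\cite{cheong} the variant in which each player moves
only once. We consider the one-round game with finitely many clients on a line.

An instance is a multiset $V\subset\mathbb{R}$ of $n$ \emph{voters} together
with integers $k,\ell\ge1$. Player $\PP$ chooses a set $P$ of $k$ points. Having
seen $P$, player $\QQ$ chooses a set $Q$ of $\ell$ points and takes every voter
$v$ with $\dist(v,Q)<\dist(v,P)$. The remaining voters form $V[P\succ Q]$. We
put
\[
  \Gamma_{k,\ell}(V):=\max_{|P|=k}\ \min_{|Q|=\ell}\ \bigl|V[P\succ Q]\bigr|
\]
and say that $\PP$ \emph{wins} if $\Gamma_{k,\ell}(V)\ge n/2$. Banik,
Bhattacharya and Das~\cite{banik} solved the case $k=\ell$ in time exponential
in $k$. De Berg, Kisfaludi-Bak and Mehr~\cite{deberg} computed
$\Gamma_{k,\ell}(V)$ in $O(kn^4)$ time and asked for a simpler and faster
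method. Worst-case guarantees in higher dimensions are studied
in~\cite{epsnets,wordragen}.

The closest earlier work is that of Maharaj~\cite{maharaj}. It computes
$\Gamma_{k,1}(V)$ in $O(n\log n)$ time, also for real weights, and introduces
the \emph{facility advantage} $k^\ast(\ell)$, the least $k$ for which $\PP$ wins
on all $V$. It proves $k^\ast(\ell)\le2\ell-1$ in general and, by computer,
$k^\ast(\ell)\ge\ell+1$ for $2\le\ell\le6$. It conjectures that $\ell+1$ is the
true value for all $\ell\ge2$.

\paragraph{Related work in competitive location.} The game is the absolute
$(\ell|k)$-centroid problem of Hakimi~\cite{hakimi} on a path. Spoerhase and
Wirth~\cite{sw} described the optimal reply, proved the leader's problem NP-hard
for weights written in binary, and solved the version with facilities
restricted to nodes by $k$-sum optimisation. For their work on approximation
see~\cite{swapprox,thesis}. Lazar and Tamir~\cite{lazar} solved the case
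$\ell=1$ in $O(kn\log^2n)$ time.

\subsection*{Our contribution}

\begin{enumerate}
\item \textbf{Faster algorithms (Section~\ref{sec:alg}).} For a sorted multiset
  we compute $\Gamma_{k,1}(V)$ in $O(n)$ time (Theorem~\ref{thm:linear}),
  replacing the logarithmically many full sweeps of~\cite{maharaj} by sweeps of
  geometrically decreasing size. For every $\ell$ and $k<n$ we obtain
  $O(n^3\min\{1,\ell^2/k^2\})$ time (Theorem~\ref{thm:general}), which is better
  than~\cite{deberg} by a factor of at least $kn$. Both bounds count voters with
  multiplicity; neither is claimed for real weights.

\item \textbf{The exact advantage (Section~\ref{sec:exact}).} We determine the
  minimum of $\Gamma_{k,\ell}(V)$ over all $V$ of a given size
  (Theorem~\ref{thm:exact}). It follows that $k^\ast(\ell)=2\ell-1$, and that
  for $\ell\ge2$ the smallest instance on which $2\ell-2$ facilities lose has
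  exactly $2\ell^2-1$ voters.

\item \textbf{The advantage at every spread (Sections~\ref{sec:lower}
  and~\ref{sec:upper}).} The instances behind item~2 are exponentially spaced,
  whereas on evenly spaced voters $k=\ell$ can be
  enough~\cite[Proposition~1]{maharaj}. Our main result,
  Theorem~\ref{thm:spread}, determines up to a constant factor how many
  facilities a bound $\Delta$ on the spread saves, for all $\ell$ and $\Delta$.
  As $\ell\to\infty$, the advantage is $(2-o(1))\ell$ precisely when
  $\Delta/\ell\to\infty$, while the spread needed to force $2\ell-1$ facilities
  is $2^{\Theta(\ell^2)}$. The main work is a strategy for $\PP$ that allows
  arbitrary multiplicities and improves on equal-weight gaps.
\end{enumerate}

We write $V=\{v_1\le\dots\le v_n\}$ and $y^+:=\max\{y,0\}$. Logarithms are
binary, and running times refer to the real RAM.

\section{The Responder and Thresholds}
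\label{sec:structure}

The \emph{gaps} of a strategy $P$ are the components of $\mathbb{R}\setminus P$.
Two are unbounded (\emph{outer}) and the rest are \emph{inner}. For
$-\infty\le a\le b\le\infty$ let $w(a,b)$ be the number of voters in the open
interval $(a,b)$. Let $h(a,b)$ be the largest size of a sub-multiset of these
voters whose span (maximum minus minimum) is less than $(b-a)/2$. Thus $h=w$ on
unbounded intervals, and we set $h=0$ when $w=0$. Both $h$ and $w$ are monotone
under inclusion of intervals. The \emph{marginals} of a gap $G$ are $h(G)$ and
$w(G)-h(G)$.

Let $\val(P)$ be the largest number of voters that $\ell$ facilities can take
from $P$, and let
\[
  \tau(V):=n-\Gamma_{k,\ell}(V)=\min_{|P|=k}\val(P).
\]
Adding a point to $P$ cannot increase $\val(P)$, so we may allow
$1\le|P|\le k$. We use the following known result; complete proofs in this form
are given in~\cite[Section~2 and Appendix~A]{maharaj}, see
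also~\cite{banik,deberg}.

\begin{theorem}[{Spoerhase and Wirth~\cite{sw}}]
\label{thm:decomp}
A facility of $\QQ$ in a gap $G$ takes voters of $G$ only, and the most it can
take is $h(G)$. Moreover $h(G)\ge w(G)-h(G)$. If $\mu_1\ge\mu_2\ge\cdots$ are the
marginals of all gaps, followed by zeros, then $\val(P)=\mu_1+\dots+\mu_\ell$.
\end{theorem}

The standard threshold formula for a sum of largest terms~\cite{punnen,ogryczak}
makes this additive over the gaps. For $t\ge0$ define the \emph{excess}
\[
  c_t(a,b):=\max\{0,\ h(a,b)-t,\ w(a,b)-2t\},
\]
which is again monotone under inclusion. Let $c_t(P)$ be the total excess of the
gaps of $P$.

\begin{lemma}[Thresholds]
\label{lem:threshold}
For every real $t\ge0$ we have $\val(P)\le\ell t+c_t(P)$. Equality holds for the
integer $t=\mu_\ell$.
\end{lemma}

\begin{proof}
Since $h\ge w-h$, we have $c_t=(h-t)^++(w-h-t)^+$ on every gap. Hence
$c_t(P)=\sum_j(\mu_j-t)^+$. Now sum $\mu_j\le t+(\mu_j-t)^+$ over $j\le\ell$.
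For $t=\mu_\ell$ these inequalities are tight and the terms with $j>\ell$
vanish. \qed
\end{proof}

We also need a slightly sharper form of the balanced placement
of~\cite[Lemma~8]{maharaj}.

\begin{lemma}[Equal weights]
\label{lem:balanced}
Let $n\ge k$ and write $n-k=q(k+1)+r$ with integers $q\ge0$ and $0\le r\le k$.
Then
\[
  \tau(V)\ \le\ q\min\{\ell,k+1\}+\min\{\ell,r\}\ \le\ \ell\lfloor n/(k+1)\rfloor .
\]
\end{lemma}

\begin{proof}
Cut the sorted list of voters into $k+1$ groups separated by $k$ single voters,
with $r$ groups of size $q+1$ and the others of size $q$. Let $\PP$ occupy the
separators. Each facility of $\QQ$ then takes voters of one group only, which
gives the first inequality. The largest group has size
$\lceil(n-k)/(k+1)\rceil=\lfloor n/(k+1)\rfloor$, which gives the second. \qed
\end{proof}

\section{$\Gamma_{k,1}$ in $O(n)$ Time and $\Gamma_{k,\ell}$ in $O(n^3)$ Time}
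\label{sec:alg}

If $k\ge n$ then $\PP$ occupies every voter and $\tau(V)=0$. So let $k<n$, and
put $v_j:=\infty$ for $j>n$.

Guessing a threshold and pushing the leader's points as far right as possible
are ideas from earlier work~\cite{sw,lazar,deberg}. As we recall it, the
approximation scheme in~\cite{swapprox,thesis} also combines them in a
pseudo-polynomial dynamic program. We have not checked the running time of that
program, and compare with the bound of~\cite{deberg}. What we contribute here is
the fast evaluation in Theorems~\ref{thm:linear} and~\ref{thm:general}.

The next formula appears in the proof of~\cite[Theorem~2]{maharaj}.

\begin{lemma}[Reach]
\label{lem:reach}
Let $-\infty\le a<\infty$, let $i$ be the least index with $v_i>a$, and let
$s\ge0$ be an integer. The largest $b\in[a,\infty]$ with $h(a,b)\le s$ is
\begin{equation}
\label{eq:reach}
  N_s(a)=\min_{i\le j\le n-s}\ \max\{v_{j+s},\ a+2(v_{j+s}-v_j)\},
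  \qquad\min\emptyset:=\infty .
\end{equation}
\end{lemma}

\begin{proof}
We have $h(a,b)>s$ iff for some $j$ with $i\le j\le n-s$ the voters
$v_j,\dots,v_{j+s}$ lie left of $b$ and have span less than $(b-a)/2$. This says
that $b$ exceeds the $j$-th term of~\eqref{eq:reach}. \qed
\end{proof}

For integers $t,d\ge0$, the condition $c_t(a,b)\le d$ means $h(a,b)\le t+d$ and
$w(a,b)\le2t+d$. The largest $b$ satisfying it is therefore
\[
  R_t(a,d):=\min\{N_{t+d}(a),\ v_{i+2t+d}\}.
\]
Put $R_t(\infty,d):=\infty$, and for integers $e\ge0$ define
\begin{equation}
\label{eq:dp}
  X^t_0(e):=-\infty,\qquad
  X^t_{j+1}(e):=\max_{0\le d\le e}R_t\bigl(X^t_j(e-d),\,d\bigr).
\end{equation}

\begin{lemma}[Rightmost placement]
\label{lem:dp}
Let $t+e<n$. Then $X^t_{k+1}(e)=\infty$ iff some $P$ with $1\le|P|\le k$ has
$c_t(P)\le e$. Such a $P$ is obtained by tracing back~\eqref{eq:dp}.
\end{lemma}

\begin{proof}
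If $X^t_{k+1}(e)=\infty$, tracing back gives a sequence
$-\infty=p_0\le p_1\le\dots\le p_{k+1}=\infty$ with
$\sum_jc_t(p_j,p_{j+1})\le e$. Here $v_1\le p_1\le v_{1+t+e}<\infty$, so the
finite entries form a strategy as required.

Conversely, list $P$ as such a sequence, repeating points if necessary. Put
$d_j:=c_t(p_j,p_{j+1})$ and $e_j:=e-\sum_{j'\ge j}d_{j'}\ge0$, so that
$e_{k+1}=e$. We show $X^t_j(e_j)\ge p_j$ by induction, the case $j=0$ being
clear. Let $a:=X^t_j(e_j)\ge p_j$. Either $a\ge p_{j+1}$, or
$c_t(a,p_{j+1})\le d_j$ by monotonicity. In both cases
$X^t_{j+1}(e_{j+1})\ge R_t(a,d_j)\ge p_{j+1}$. \qed
\end{proof}

\begin{theorem}
\label{thm:linear}
Given a sorted multiset of $n$ voters and $k<n$, the value $\Gamma_{k,1}(V)$ and
an optimal strategy for $\PP$ can be computed in $O(n)$ time.
\end{theorem}

\begin{proof}
\emph{One test} (as in~\cite{maharaj}). For $\ell=1$ we have $\val(P)\le t$ iff
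$c_t(P)=0$, and $R_t(a,0)=N_t(a)$ because $w\le2h$. By Lemma~\ref{lem:dp}, for
an integer $0\le t<n$ we have $\tau(V)\le t$ iff $k+1$ applications of $N_t$
lead from $-\infty$ to $\infty$. To evaluate~\eqref{eq:reach}, scan
$j=i,i+1,\dots$ until $v_j$ is at least the current minimum. This is correct
since the $j$-th term is at least $v_j$. All scanned voters but the last lie in
$(a,N_t(a)]$, and these intervals are disjoint for successive applications. So a
test takes $O(n+k)=O(n)$ time, and returns a strategy if it succeeds.

\emph{Three tests suffice.} We use the familiar device of halving a sorted list.
Let $V':=\{v_2,v_4,\dots\}$. Every interval $I$ satisfies
$\bigl||V\cap I|-2|V'\cap I|\bigr|\le1$. For any $P$ and any reply $q$, the set
$\{y:|y-q|<\dist(y,P)\}$ is an interval that does not depend on the voters.
Maximising over $q$ and minimising over $P$ gives
\[
  |\tau(V)-2\tau(V')|\le1 .
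\]
Compute $\tau(V')$ recursively; it is $0$ once $|V'|\le k$. Then test those of
$2\tau(V')-1$, $2\tau(V')$, $2\tau(V')+1$ that lie in $[0,n-1]$. The least
successful value is $\tau(V)$. The total time is $O(n+n/2+\cdots)=O(n)$. \qed
\end{proof}

The assumption of sorted input cannot be dropped. Indeed,
$\Gamma_{n-1,1}(V)=n$ iff two voters coincide, and deciding this for unsorted
input takes $\Omega(n\log n)$ time in the algebraic computation tree
model~\cite{benor}.

\begin{theorem}
\label{thm:general}
Given a sorted multiset of $n$ voters, $k<n$ and $\ell\ge1$, the value
$\Gamma_{k,\ell}(V)$ and an optimal strategy for $\PP$ can be computed in
$O(n^3\min\{1,\ell^2/k^2\})$ time.
\end{theorem}

\begin{proof}
Put $U:=\min\{n-1,\ \ell\lfloor n/(k+1)\rfloor\}\ge1$. We achieve $O(nU^2)$
time. By Lemma~\ref{lem:balanced}, $\tau(V)\le U$. So by
Lemmas~\ref{lem:threshold} and~\ref{lem:dp},
\[
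  \tau(V)=\min\{\ell t+e:\ t,e\in\mathbb{Z}_{\ge0},\ \ell t+e\le U,\
  X^t_{k+1}(e)=\infty\},
\]
and the strategy traced back from a minimising pair is optimal. As
$t\le n/(k+1)$, there are only $O(nU)$ entries $X^t_j(e)$ with $\ell t+e\le U$
and $j\le k+1$. We process them in order of $j$. From each entry $a$ we compute
$R_t(a,d)$ for all $d\le U-t$ and update the entries of the next layer. It
therefore suffices to find $N_0(a),\dots,N_U(a)$ in $O(U)$ total time. This is
immediate for $a=\pm\infty$. Let $a$ be finite, and suppose that the least $i$
with $v_i>a$ is known.

\emph{A shared table.} Let
\[
  \sigma(i,r,s):=\min\{v_{j+s}-v_j:\ i\le j\le r-s\},
\]
which is $\infty$ if $r<i+s$. Raising $r$ by one adds at most one term. Hence we
can tabulate $\sigma$ once, for all $i$, all $i-1\le r\le\min\{n,i+2U\}$ and all
$s\le U$, in $O(nU^2)$ time.

\emph{One walk per entry.} Formula~\eqref{eq:reach} is equivalent to
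\[
  N_s(a)=\min_{i\le r\le n}\ \max\{v_r,\ a+2\sigma(i,r,s)\}.
\]
Indeed, the term $r=j+s$ here is at most the $j$-th term of~\eqref{eq:reach},
and each finite term here is at least the term of~\eqref{eq:reach} whose index
attains $\sigma(i,r,s)$. Inside the maximum, the first argument is
non-decreasing in $r$ and the second is non-increasing. Let $r_s$ be the least
$r\in[i,n]$ with $v_r\ge a+2\sigma(i,r,s)$, or $n+1$ if there is none. Then
\[
  N_s(a)=\min\{v_{r_s},\ a+2\sigma(i,r_s-1,s)\}.
\]
Since $\sigma$ is non-decreasing in $s$, so is $r_s$. Also $r_s\le i+2s$: this
is clear if $i+2s>n$, and otherwise
$2\sigma(i,i+2s,s)\le v_{i+2s}-v_i<v_{i+2s}-a$. Thus a single pointer moving
right finds $r_0,\dots,r_U$ in $O(U)$ steps.

Finally, a finite entry obtained from $a$ lies in $(a,v_{i+2U}]$. Once the entry
is final, we find the first voter to its right in $O(U)$ time, by scanning from
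$i$ and using precomputed pointers to skip coincident voters. \qed
\end{proof}

\section{The Facility Advantage $k^\ast(\ell,\Delta)$}
\label{sec:advantage}

The \emph{spread} of $V$ is $v_n-v_1$ divided by the least non-zero distance
between two voters; it is $1$ if all voters coincide. It places no restriction
on multiplicities.

\begin{definition}
For $\Delta\ge1$, $k^\ast(\ell,\Delta)$ is the least $k\ge1$ such that
$\Gamma_{k,\ell}(V)\ge|V|/2$ for every finite multiset $V\subset\mathbb{R}$ of
spread at most $\Delta$.
\end{definition}

\begin{theorem}
\label{thm:spread}
Let $\ell\ge1$, $\Delta\ge1$ and $D:=\log(2+\Delta/\ell)$. Then
\[
  \max\Bigl\{1,\ \Bigl\lfloor\frac{\ell}{10^5\sqrt D}\Bigr\rfloor\Bigr\}
  \ \le\ 2\ell-k^\ast(\ell,\Delta)\ \le\ 1+\frac{6\ell}{\sqrt D}.
\]
\end{theorem}

We first settle the unrestricted case, and then bound $k^\ast(\ell,\Delta)$ from
below and from above.

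\subsection{Unrestricted instances}
\label{sec:exact}

For integers $C,s\ge1$ consider the set
\[
  E(C,s):=\{\,j2^s+2^i:\ 0\le j<C,\ 1\le i\le s\,\}.
\]
The voters with a given $j$ form a \emph{cluster}, contained in
$(j2^s,(j+1)2^s]$. There are $Cs$ distinct voters, any two at distance at least
$2$, so the spread is at most $C2^{s-1}$.

\begin{lemma}[Doubling clusters]
\label{lem:clusters}
Let $V=E(C,s)$ and $|P|=k$. After removing at most $k+C-1$ voters, the others
can be split into $k+C$ possibly empty classes, each of which can be taken by
one facility of $\QQ$.
\end{lemma}

\begin{proof}
Add the points $j2^s$, $1\le j<C$, to $P$; this can only hurt $\QQ$. There are
now at most $k+C-1$ points and $k+C$ gaps. For each point $p$, remove the last
voter in $(-\infty,p]$, if there is one. The voters that remain in a gap form a
class. For the outer gaps the claim holds because $h=w$.

Let $x$ and $y$ be the first and last voter of the class of an inner gap
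$(a,b)$, and let $v$ be the voter removed for $b$. Then $a<x\le y<v\le b$. No
added point lies in $[x,v)$, so $x,y,v$ belong to the same cluster, say with
offset $o=j2^s$. As $v-o\ge2(y-o)$, we get $v-y\ge y-o>y-x$. Hence
$b-a>v-x>2(y-x)$. It remains to name a facility. The interval
$(\max\{a,2y-b\},\min\{b,2x-a\})$ is non-empty, and any $q$ in it takes all
voters in $(\frac{a+q}2,\frac{q+b}2)\supset[x,y]$. \qed
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $n\ge k$ and write $n-k=q(k+1)+r$ with integers $q\ge0$ and $0\le r\le k$.
For every $\ell\ge1$,
\[
  \min_{|V|=n}\Gamma_{k,\ell}(V)=n-q\min\{\ell,k+1\}-\min\{\ell,r\},
\]
and the minimum is attained by $V=\{2,4,\dots,2^n\}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:balanced} gives ``$\ge$''. For $V=E(1,n)$ and any $P$,
Lemma~\ref{lem:clusters} provides $k+1$ classes with at least $n-k$ voters in
total. If $\ell\ge k+1$, then $\QQ$ takes all classes. Otherwise it takes the
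$\ell$ largest. If each of these has more than $q$ voters, it gets at least
$\ell q+\ell$. If not, each of the other $k+1-\ell$ classes has at most $q$
voters, and it gets at least $\ell q+r$. \qed
\end{proof}

\begin{corollary}
\label{cor:exact}
$k^\ast(\ell)=2\ell-1$ for all $\ell\ge1$. For $\ell\ge2$, the smallest instance
on which $\PP$ loses with $2\ell-2$ facilities has $2\ell^2-1$ voters.
\end{corollary}

\begin{proof}
Only $n\ge k$ matters. For $k=2\ell-1$ we have
$\tau(V)\le\ell q+r\le\ell q+(r+k)/2=n/2$, which is the bound
of~\cite[Theorem~3]{maharaj}. For $k=2\ell-2\ge2$, Theorem~\ref{thm:exact} gives
\[
  \max_{|V|=n}\bigl(2\tau(V)-n\bigr)=q-(\ell-2)-|r-\ell| .
\]
As $n$ grows, this first becomes positive at $q=\ell-1$ and $r=\ell$, that is,
at $n=2\ell^2-1$. \qed
\end{proof}

For example, three facilities take $9$ of the $17$ voters $2,4,\dots,2^{17}$
from any four. This refutes~\cite[Conjecture~1]{maharaj} just beyond the range
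$n\le16$ examined there for $\ell=3$. It also shows that extremal instances need
no multiplicities.

\subsection{A lower bound for bounded spread}
\label{sec:lower}

\begin{proof}[of the right inequality of Theorem~\ref{thm:spread}]
Put $s:=\lfloor D\rfloor\ge D/2$ and $C:=\lceil2\ell/\sqrt s\,\rceil$. Since
$2C-1\le1+4\ell/\sqrt s\le1+6\ell/\sqrt D$, it suffices to show
$k^\ast(\ell,\Delta)>2\ell-2C$. This is trivial if $C\ge\ell$, so let $C<\ell$.
Then $s\ge5$, hence $\Delta/\ell\ge30$ and
$2^{s-1}\le1+\Delta/(2\ell)\le\Delta/\ell$. Thus $E(C,s)$, which has $n=Cs$
voters, has spread at most $\Delta$.

Let $k:=2\ell-2C$ and $K:=k+C=2\ell-C$, so that $\ell<K<2\ell$. Against any $P$,
the $\ell$ largest classes of Lemma~\ref{lem:clusters} contain more than
\[
  \frac{\ell(n-K)}{K}=\frac n2+\frac{C^2s}{2K}-\ell
  \ \ge\ \frac n2+\frac{4\ell^2}{4\ell}-\ell=\frac n2
\]
voters. So $\PP$ loses with $k$ facilities, and hence with fewer. \qed
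\end{proof}

\subsection{An upper bound for bounded spread}
\label{sec:upper}

We start from gaps of a common weight $t$, slightly below $n/(2\ell)$, and save
facilities by stretching selected gaps to a weight $t+\rho$. A stretched gap has
excess only if its first or last $\rho$ units of weight occupy a constant
fraction of its length. For this to happen at many shifts of the gap, the
spacing of the voters must change by a large factor nearby
(Lemma~\ref{lem:stretch}). Bounded spread prevents the spacing from growing
quickly for long, so there is room to stretch (Lemma~\ref{lem:climb}). A common
random shift, in the spirit of Hochbaum and Maass~\cite{hochbaum}, then serves
all selected gaps at once.

Scale $V$ so that distinct positions are at least $1$ apart and
$v_n-v_1\le\Delta$. Define the non-decreasing \emph{quantile function} by
$x(u):=v_{\lceil u\rceil}$ for $0<u\le n$, with $x(u):=v_1$ for $u\le0$ and
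$x(u):=v_n$ for $u>n$. For $1\le j\le n$,
\begin{equation}
\label{eq:rank}
  u>j-1\ \Rightarrow\ x(u)\ge v_j,
  \qquad\qquad u\le j\ \Rightarrow\ x(u)\le v_j .
\end{equation}
So $x(u)<v_j$ forces $u\le j-1$, and $v_j<x(u')$ forces $j<u'$. For
$0\le u\le u'$ it follows that
\begin{equation}
\label{eq:weight}
  w(x(u),x(u'))\le u'-u,\quad w(-\infty,x(u))\le u,\quad
  w(x(u),\infty)\le(n-u)^+ .
\end{equation}
Fix a real $t>0$. For $i\in\mathbb{Z}$ put
\begin{gather*}
  z_i:=\frac{it}{8},\qquad L_i:=1+x(z_{i+1})-x(z_i),\\
  \delta_i:=\max_{|j-i|\le8}\log\frac{L_j}{L_i}\ \ge0,\qquad
  g_i:=\frac1{6+\delta_i}.
\end{gather*}

\begin{lemma}[Stretching a gap]
\label{lem:stretch}
Let $0<\rho\le tg_i/56$ and let $u$ be uniformly distributed in $(z_i-t,z_i]$.
Then $h\bigl(x(u),x(u+t+\rho)\bigr)>t$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Call $u$ \emph{bad} if this inequality holds. Write $z:=z_i$, $z':=z_{i+1}$ and
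$I:=[z'-t,\,z-\rho]$. The part of $(z-t,z]$ outside $I$ has measure $t/8+\rho$.
Every $u\in I$ satisfies $u+\rho\le z<z'\le u+t$.

\emph{A bad gap has a long end.} Let $u\in I$ be bad, and put $a:=x(u)$ and
$b:=x(u+t+\rho)$. There are indices $j\le j'$ with
\[
  a<v_j\le v_{j'}<b,\qquad j'-j+1>t,\qquad v_{j'}-v_j<(b-a)/2 .
\]
By~\eqref{eq:rank}, $u\le j-1$ and $j'<u+t+\rho$. Hence $j-1<j'-t<u+\rho$ and
$j'>j-1+t\ge u+t$. Using~\eqref{eq:rank} again,
$x(u+t)-x(u+\rho)\le v_{j'}-v_j<(b-a)/2$. So at least one of
\[
  \alpha:=x(u+\rho)-a,\qquad\beta:=b-x(u+t)
\]
exceeds $(b-a)/4$. Being a positive distance between voters, that one is also at
least $1$.

Consider the non-decreasing function $f(y):=\log(1+x(y)-x(z))$ for $y\ge z$ and
the non-increasing function $\bar f(y):=\log(1+x(z')-x(y))$ for $y\le z'$. If
$\beta>(b-a)/4$, then $1+x(u+t)-x(z)\le\beta+(b-a-\beta)<4\beta$, and therefore
$f(u+t+\rho)-f(u+t)>\log\frac54$. If $\alpha>(b-a)/4$, then likewise
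$1+x(z')-x(u+\rho)<4\alpha$ and $\bar f(u)-\bar f(u+\rho)>\log\frac54$. Thus
\[
  F(u):=f(u+t+\rho)-f(u+t)+\bar f(u)-\bar f(u+\rho)
\]
is non-negative on $I$ and exceeds $\log\frac54>\frac27$ at every bad $u\in I$.

\emph{Long ends are rare.} Integration telescopes, and monotonicity gives
\[
  \int_IF(u)\,du\ \le\ \rho\bigl(f(z+t)-f(z')\bigr)
  +\rho\bigl(\bar f(z'-t)-\bar f(z)\bigr).
\]
Here $f(z')=\bar f(z)=\log L_i$. Both $f(z+t)$ and $\bar f(z'-t)$ are at most
$\log\sum_{|j-i|\le8}L_j\le\log L_i+\delta_i+\log17$. So the integral is at most
$2\rho(5+\delta_i)$, and the bad points of $I$ have measure at most
$7\rho(5+\delta_i)$. Altogether the bad points of $(z-t,z]$ have measure at most
$t/8+7\rho(6+\delta_i)\le t/4$. \qed
\end{proof}

\begin{lemma}[Room to stretch]
\label{lem:climb}
Let $m:=\lceil2\sqrt D\,\rceil$ and suppose that $\ell\ge10m$. Then
\[
  \sum_{i=8}^{16\ell-9}g_i\ \ge\ \frac{\ell}{28m}.
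\]
\end{lemma}

\begin{proof}
The range of summation contains $M$ disjoint \emph{runs} of $16m+1$ consecutive
indices, where $M\ge\frac{16\ell-16}{17m}-1\ge\frac{\ell}{2m}$. Since
$\sum_i(L_i-1)\le\Delta$, at least $M/2$ runs have
$\sum(L_i-1)\le2\Delta/M\le4m\Delta/\ell$. Throughout such a run,
\[
  0\le\log L_i\le\log(4m)+D\le m^2,
\]
because $D\le m^2/4$ and $\log(4m)\le3m^2/4$ for $m\ge2$. It suffices to show
that each such run contributes at least $1/7$ to the sum.

Let $i_0$ be the middle index of the run. For $0\le r<m$, let $i_{r+1}$ maximise
$L_j$ subject to $|j-i_r|\le8$. The indices $i_0,\dots,i_m$ stay in the run, and
$\delta_{i_r}=\log L_{i_{r+1}}-\log L_{i_r}$. If $\delta_{i_r}=0$ for some
$r<m$, then $g_{i_r}=1/6$ and we are done. Otherwise the indices are distinct.
As $\sum_{r<m}\delta_{i_r}=\log L_{i_m}-\log L_{i_0}\le m^2$, the
Cauchy--Schwarz inequality gives
\[
  \sum_{r<m}g_{i_r}\ \ge\ \frac{m^2}{\sum_{r<m}(6+\delta_{i_r})}
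  \ \ge\ \frac{m^2}{6m+m^2}\ \ge\ \frac17 ,
\]
as required. \qed
\end{proof}

\begin{proof}[of the left inequality of Theorem~\ref{thm:spread}]
Corollary~\ref{cor:exact} gives $k^\ast(\ell,\Delta)\le2\ell-1$. We may
therefore assume that $\gamma:=\ell/(10^5\sqrt D)\ge1$. Given $V$ of spread at
most $\Delta$, put
\[
  k:=2\ell-\lfloor\gamma\rfloor,\qquad t:=\frac{n}{2\ell+\gamma}.
\]
We construct a strategy $P$ with $|P|\le k$ and $\val(P)\le n/2$.

\emph{Choosing the stretches.} Since $m\le3\sqrt D$, we have $\ell\ge10m$, and
Lemma~\ref{lem:climb} applies. Hence some residue class $J$ modulo $9$ in
$\{8,\dots,16\ell-9\}$ satisfies
\[
  \sum_{i\in J}\frac{tg_i}{56}\ \ge\ \frac{t\ell}{56\cdot9\cdot28\cdot3\sqrt D}
  =\frac{t\ell}{42336\sqrt D}\ \ge\ 2\gamma t .
\]
Scaling the terms down, we obtain numbers $0<\rho_i\le tg_i/56$, $i\in J$, with
sum exactly $2\gamma t$. In particular $\rho_i<t/8$. Put
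\[
  y_i:=z_i-\sum_{j\in J,\ j<i}\rho_j\quad(i\in J),\qquad
  \varphi(y):=y+\sum_{i\in J,\ y_i<y}\rho_i .
\]
Consecutive values $y_i$ differ by $9t/8-\rho_i>t$. The first is at least
$z_8=t$. The last equals $z_i+\rho_i-2\gamma t$ for $i=\max J$, which is less
than $(2\ell-1-2\gamma)t<(k-1)t$. So every $y_i$ lies in $[t,(k-1)t)$.

\emph{The strategy.} Draw $\theta$ uniformly from $[0,t)$, and let
\[
  u_r:=\varphi(\theta+rt)\quad(0\le r<k),\qquad
  P:=\{x(u_0),\dots,x(u_{k-1})\}.
\]
We have $u_0=\theta<t$ and
$u_{k-1}=\theta+(k-1)t+2\gamma t\ge(2\ell+\gamma-1)t=n-t$.
By~\eqref{eq:weight}, each outer gap holds at most $t$ voters and has no excess.
Every inner gap has the form $G_r:=(x(u_r),x(u_{r+1}))$ with $0\le r\le k-2$. If
the interval $[\theta+rt,\theta+(r+1)t)$ contains no $y_i$, then
$u_{r+1}-u_r=t$, and $G_r$ has no excess either.

Each $y_i$ lies in exactly one of these intervals, and no two lie in the same
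one. For the corresponding $r$, which depends on $\theta$, the point $\theta+rt$
is uniform in $(y_i-t,y_i]$. The values $y_j$ smaller than this point are
exactly those with $j<i$. Hence $u_r$ is uniform in $(z_i-t,z_i]$, and
$u_{r+1}=u_r+t+\rho_i$. By~\eqref{eq:weight},
$h(G_r)\le w(G_r)\le t+\rho_i\le2t$. So $c_t(G_r)=(h(G_r)-t)^+\le\rho_i$, and by
Lemma~\ref{lem:stretch} this excess is non-zero with probability at most $1/4$.

The expectation of $c_t(P)$ is therefore at most
$\frac14\sum_{i\in J}\rho_i=\gamma t/2$. For some $\theta$,
Lemma~\ref{lem:threshold} now gives $\val(P)\le\ell t+\gamma t/2=n/2$. \qed
\end{proof}

\begin{corollary}
As $\ell\to\infty$, with $\Delta=\Delta(\ell)$, we have
$k^\ast(\ell,\Delta)=(2-o(1))\ell$ iff $\Delta/\ell\to\infty$. The spread
necessary and sufficient for $k^\ast(\ell,\Delta)=2\ell-1$ is
$2^{\Theta(\ell^2)}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:spread}, $2\ell-k^\ast(\ell,\Delta)=o(\ell)$ iff
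$D\to\infty$. The same theorem shows that $k^\ast(\ell,\Delta)=2\ell-1$ forces
$\sqrt D>\ell/(2\cdot10^5)$, that is, $\Delta=2^{\Omega(\ell^2)}$. Conversely,
$E(1,2\ell^2-1)$ has spread below $2^{2\ell^2}$, and $2\ell-2$ facilities lose
on it by Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}. \qed
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

Gaps of equal weight are optimal in the worst case, for every $n$, $k$ and
$\ell$. A bound on the spread helps the leader only slowly: for
$\Delta=\ell^{\,c}$ with a fixed $c>1$, it saves
$\Theta(\ell/\sqrt{\log\ell})$ facilities.

We leave three problems open. (1) We made no effort to optimise the constants in
Theorem~\ref{thm:spread}. Does
$(2\ell-k^\ast(\ell,\Delta))\sqrt D/\ell$ converge when $D\to\infty$ and
$D=o(\ell^2)$? (2) The halving step in Theorem~\ref{thm:linear} uses unit
weights. Can the $O(n\log n)$ bound of~\cite{maharaj} also be improved for
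sorted voters with real weights? (3) Can $\Gamma_{k,\ell}$ be computed in
$O(n^{3-\varepsilon})$ time, for some $\varepsilon>0$ and all $k$ and $\ell$?

\begin{thebibliography}{99}

\bibitem{ahn}
Ahn, H.-K., Cheng, S.-W., Cheong, O., Golin, M., van Oostrum, R.: Competitive
facility location: the Voronoi game. Theoret. Comput. Sci. \textbf{310},
457--467 (2004)

\bibitem{banik}
Banik, A., Bhattacharya, B.B., Das, S.: Optimal strategies for the one-round
discrete Voronoi game on a line. J. Comb. Optim. \textbf{26}, 655--669 (2013)

\bibitem{epsnets}
Banik, A., De Carufel, J.-L., Maheshwari, A., Smid, M.: Discrete Voronoi games
and $\epsilon$-nets, in two and three dimensions. Comput. Geom. \textbf{55},
41--58 (2016)

\bibitem{benor}
Ben-Or, M.: Lower bounds for algebraic computation trees. In: STOC 1983,
pp.~80--86 (1983)

\bibitem{deberg}
de Berg, M., Kisfaludi-Bak, S., Mehr, M.: On one-round discrete Voronoi games.
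In: ISAAC 2019. LIPIcs, vol.~149, pp.~37:1--37:17 (2019). arXiv:1902.09234

\bibitem{wordragen}
de Berg, M., van Wordragen, G.: Improved bounds for discrete Voronoi games.
arXiv:2602.16518 (2026)

\bibitem{cheong}
Cheong, O., Har-Peled, S., Linial, N., Matou\v{s}ek, J.: The one-round Voronoi
game. Discrete Comput. Geom. \textbf{31}, 125--138 (2004)

\bibitem{hakimi}
Hakimi, S.L.: On locating new facilities in a competitive environment. European
J. Oper. Res. \textbf{12}, 29--35 (1983)

\bibitem{hochbaum}
Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing
problems in image processing and VLSI. J. ACM \textbf{32}, 130--136 (1985)

\bibitem{lazar}
Lazar, A., Tamir, A.: Improved algorithms for some competitive location centroid
problems on paths, trees and graphs. Algorithmica \textbf{66}, 615--640 (2013)

\bibitem{maharaj}
Maharaj, T.: The facility advantage in the one-round discrete Voronoi game on a
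line. arXiv:2609.24936 (2026)

\bibitem{ogryczak}
Ogryczak, W., Tamir, A.: Minimizing the sum of the $k$ largest functions in
linear time. Inform. Process. Lett. \textbf{85}, 117--122 (2003)

\bibitem{punnen}
Punnen, A.P., Aneja, Y.P.: On $k$-sum optimization. Oper. Res. Lett.
\textbf{18}, 233--236 (1996)

\bibitem{thesis}
Spoerhase, J.: Competitive and Voting Location. Dissertation, Universit\"at
W\"urzburg (2010)

\bibitem{swapprox}
Spoerhase, J., Wirth, H.-C.: Approximating $(r,p)$-centroid on a path.
Cologne-Twente Workshop (CTW), Gargnano (2008)

\bibitem{sw}
Spoerhase, J., Wirth, H.-C.: $(r,p)$-centroid problems on paths and trees.
Theoret. Comput. Sci. \textbf{410}, 5128--5137 (2009)

\end{thebibliography}

\end{document}
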